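# Optimally conditioned positive definite matrices generating the GMRES residuals, and the convergence curves allowed by a field of values

Claude

*Autonomous unpublished manuscript*

**Abstract.** When GMRES does not stagnate on a system $Ax=b$, its residual vectors are also those of MINRES for some Hermitian positive definite matrix. Using the basis of the optimal Q-OR method, we single out such a matrix $B$ with the smallest possible condition number. We prove that, if the field of values $W(A)$ excludes the origin, then $\kappa(B)\le((1+\gamma)/(1-\gamma))^2$, where $\gamma$ is the smaller of the asymptotic convergence factors of $W(A)$ and $W(A^{-1})$. The bound in terms of $W(A)$ is sharp for every compact convex set excluding the origin. This gives an explicit necessary and sufficient condition for a sequence to be the GMRES convergence curve of a matrix whose field of values has convergence factor at most $\gamma$. For one fixed convex set, the possible curves are determined up to a factor of two. Assuming only that there is no stagnation, we also bound the number of outlying eigenvalues of $B$ when $A^{-1}$ is a perturbation of a matrix whose field of values excludes the origin. All results are for exact arithmetic.

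**Key words.** linear systems, GMRES, Q-OR algorithm, field of values, prescribed convergence

**AMS subject classifications.** 65F10, 15A60

## 1. Introduction.

Let $A$ be a nonsingular complex matrix of order $n$ and $b$ a nonzero vector. Started from zero, GMRES [20] selects the vector $x_k$ in $\mathcal K_k(A,b)=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$ whose residual $r_k=b-Ax_k$ has the smallest Euclidean norm. For a Hermitian matrix these are the iterates of MINRES [18], whose convergence is well described by the eigenvalues. This fails for general matrices, since any nonincreasing convergence curve is compatible with any nonzero eigenvalues [8].

One way around this difficulty is to use the field of values $W(A)=\{v^*Av:\|v\|=1\}$. For a compact convex set $\Omega$ with $0\notin\Omega$, let $\gamma(\Omega)=1/|\Phi(0)|$, where $\Phi$ maps the exterior of $\Omega$ conformally onto the exterior of the unit disk and fixes infinity. We put $\gamma(\Omega)=0$ if $\Omega$ is a point. This is the asymptotic convergence factor of $\Omega$. After the bounds of [6, 21, 2], Beckermann [1] proved that $\|r_k\|\le(2+\gamma)\gamma^k\|b\|$ with $\gamma=\gamma(W(A))$. The recent proofs of Crouzeix's conjecture [11, 14] bound $\|r_k\|/\|b\|$ by twice the min-max value of the residual polynomials on $W(A)$; see [4]. These results provide an envelope for the convergence curves, but they do not say which curves occur.

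Another way, due to Greenbaum and Strakoš [9], is to replace $A$ by a normal matrix generating the same residuals. A unitary matrix can always be used; see also [13, 5]. It is shown in [9] that a Hermitian positive definite matrix can be used if $0\notin W(A)$, and that a nearly Hermitian $A$ can be replaced by a nearby Hermitian matrix. To profit from this in general, one has to know where the eigenvalues of the new matrix are.

The purpose of this paper is to locate them. We start from the non-orthogonal basis of Meurant's optimal quasi-orthogonal residual (Q-OR) method [15], which consists of the normalized GMRES residuals. Its Gram matrix has a tridiagonal inverse depending only on the residual norms, and the form $v^*Au$ is triangular in this basis. These two facts lead to an explicit positive definite matrix $B$ with the same residual vectors as $A$. We prove that, when $0\notin W(A)$,

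$$\kappa(B)\le\left(\frac{1+\gamma}{1-\gamma}\right)^2,\qquad \gamma=\min\{\gamma(W(A)),\,\gamma(W(A^{-1}))\},\tag{1.1}$$

where $\kappa$ is the spectral condition number. A positive interval whose endpoints have ratio $\kappa$ has convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Thus (1.1) says that the spectral interval of $B$ has a convergence factor no larger than that of $W(A)$. Among all matrices whose field of values has convergence factor at most $\gamma$, the Hermitian positive definite ones already produce every possible convergence curve.

Section 2 constructs $B$. Section 3 proves (1.1) for $W(A)$. Section 4 treats $W(A^{-1})$ and gives a product inequality for the eigenvalues of $B$ which also applies when $0\in W(A)$, provided GMRES does not stagnate. Section 5 describes the possible convergence curves and proves sharpness. Section 6 contains examples, and Section 7 concludes.

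## 2. The residual basis and an equivalent positive definite matrix.

Let $d$ be the dimension of $\mathcal K_n(A,b)$, so that GMRES terminates at iteration $d$, and let $\rho_k=\|r_k\|$. We assume throughout that there is no stagnation,

$$\rho_0>\rho_1>\dots>\rho_{d-1}>\rho_d=0,\tag{2.1}$$

and we call any such sequence a *curve*. Condition (2.1) holds if $0\notin W(A)$, because then $r_k-\alpha Ar_k$ is shorter than $r_k$ for a suitable $\alpha$ when $k<d$. Rows and columns of matrices of order $d$ are numbered from $0$ to $d-1$.

Up to scaling, the columns of $R=[r_0\ \cdots\ r_{d-1}]$ are the basis vectors of [15]. The necessity of the conditions below corresponds to [15, Lemmas 4.1 and 4.3]. We also need their sufficiency.

LEMMA 2.1. *Let a curve and a nonsingular matrix $A$ be given. Vectors $r_0,\dots,r_{d-1}$ and $r_d=0$ are the GMRES residuals for $(A,r_0)$, with norms $\rho_k$, if and only if*

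$$r_i^*r_j=\rho^2_{\max(i,j)},\qquad 0\le i,j<d,\tag{2.2}$$

*the range of $R$ is invariant under $A$, and $R^*AR$ is upper triangular.*

*Proof.* If (2.2) holds, the differences $r_j-r_{j+1}$, $0\le j<d$, are orthogonal, with squared norms $\rho_j^2-\rho_{j+1}^2>0$. Hence $R$ has rank $d$. Moreover, $\mathcal L_k=\operatorname{span}\{r_j-r_{j+1}:j<k\}$ is the orthogonal complement of $r_k,\dots,r_{d-1}$ in the range of $R$.

The GMRES residual $r_i$ is orthogonal to $A\mathcal K_i$, and for $j<i$ this space contains $r_j-r_i$ and $Ar_j$. This gives (2.2) and the triangular form. The range of $R$ is then the invariant subspace $\mathcal K_d$.

Conversely, the three conditions and a dimension count give $A\operatorname{span}\{r_0,\dots,r_{k-1}\}=\mathcal L_k$. Since $\mathcal K_{k+1}=\operatorname{span}\{r_0\}+A\mathcal K_k$, induction yields $\mathcal K_k=\operatorname{span}\{r_0,\dots,r_{k-1}\}$. Therefore $r_k\in r_0+A\mathcal K_k$ and $r_k\perp A\mathcal K_k$, which characterizes the GMRES residual. ∎

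Let $c_0=0$ and $c_j=1/(\rho_{j-1}^2-\rho_j^2)$, $j=1,\dots,d$. The orthogonality of the differences shows that $T=(R^*R)^{-1}$ is tridiagonal, as in [15, Lemma 4.4], with

$$T_{j,j}=c_j+c_{j+1},\qquad T_{j-1,j}=T_{j,j-1}=-c_j .$$

Let $\Delta$ be the diagonal part of $T$ and

$$J=I-\Delta^{-1/2}T\Delta^{-1/2}.$$

This symmetric tridiagonal matrix depends only on the curve. Its diagonal is zero and

$$J_{j-1,j}=\frac{c_j}{\sqrt{(c_{j-1}+c_j)(c_j+c_{j+1})}},\qquad j=1,\dots,d-1.\tag{2.3}$$

Its eigenvalues are simple and symmetric about zero. They lie in $(-1,1)$ because $I-J$ is positive definite. We denote the positive ones by $\mu_1>\mu_2>\dots>\mu_{\lfloor d/2\rfloor}$ and write

$$\mu_i=\frac{2\tau_i}{1+\tau_i^2},\qquad 0<\tau_i<1.$$

For $d=1$ we put $\mu_1=\tau_1=0$.

PROPOSITION 2.2. *Let $R$ satisfy (2.2). Define $B$ to be the identity on the orthogonal complement of the range of $R$ and, with $r_{-1}=r_d=0$,*

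$$Br_j=r_j-\frac{c_jr_{j-1}+c_{j+1}r_{j+1}}{c_j+c_{j+1}},\qquad j=0,\dots,d-1.$$

*Then $B$ is Hermitian positive definite, and the $r_j$ are the MINRES residuals for $(B,r_0)$. The eigenvalues of $B$ different from $1$ are the simple eigenvalues $1\pm\mu_i$, and*

$$\kappa(B)=\frac{1+\mu_1}{1-\mu_1}=\left(\frac{1+\tau_1}{1-\tau_1}\right)^2 .$$

*Proof.* The definition reads $BR=RT\Delta^{-1}$. Hence $R^*BR=\Delta^{-1}$, which is diagonal and positive. So $B$ is Hermitian positive definite and Lemma 2.1 applies. Finally, $T\Delta^{-1}$ is similar to $I-J$. ∎

The matrix $B$ depends on $b$, and it is real if $A$ and $b$ are. The spaces $\mathcal K_k$ and $A\mathcal K_k$ are unchanged when $A$ is replaced by $B$. Consequently, the residuals of the full orthogonalization method (FOM) for $A$ are the conjugate gradient residuals for $B$.

## 3. The condition number of $B$ and the field of values of $A$.

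For a Hermitian positive definite $A$, the inequality $\kappa(B)\le\kappa(A)$ amounts to the optimality of the unit diagonal scaling of a tridiagonal matrix, proved by Forsythe and Straus [7]. For general matrices we construct a closed curve of Rayleigh quotients of $A$ which extends meromorphically to the unit disk with at most one pole.

### 3.1. Two auxiliary results.

Let $\Omega$ be a compact convex set with more than one point and $0\notin\Omega$. Its Green function is $g=\log|\Phi|$ outside $\Omega$ and $g=0$ on $\Omega$, so that $\gamma(\Omega)=e^{-g(0)}$. Its equilibrium measure $\nu$ is a probability measure on $\partial\Omega$ satisfying

$$\int\log|z-\zeta|\,d\nu(\zeta)=g(z)+\log\operatorname{cap}\Omega\qquad\text{for all }z\in\mathbb C,\tag{3.1}$$

where $\operatorname{cap}\Omega>0$ is the logarithmic capacity; see [19, Chapters 3–5].

We write $m$ for normalized arc length on the unit circle. For $0\le t<1$, let $m_t$ be the probability measure $(1-t^2)|1-tw|^{-2}dm(w)$. If $F$ is analytic on the closed unit disk, then

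$$\log|F(t)|\le\int\log|F|\,dm_t.\tag{3.2}$$

The next lemma is a form of the classical Bernstein–Walsh argument.

LEMMA 3.1. *Let $C(w)$, $|w|=1$, be a continuous family of matrices of order $N$ with eigenvalues $\lambda_i(w)$. Let $p$ be a probability measure on the circle, and let $a>0$. If*

$$N\log|\zeta|+\log a\le\int\log|\det(C(w)-\zeta I)|\,dp(w)\qquad\text{for all }\zeta\ne0,$$

*then*

$$\log a\le N\log\gamma(\Omega)+\int\sum_{i=1}^Ng(\lambda_i(w))\,dp(w).$$

*In particular, $a\le\gamma(\Omega)^N$ if all the $\lambda_i(w)$ belong to $\Omega$.*

*Proof.* Integrate the hypothesis with respect to $\nu$. The integrand on the right is bounded above, so the order of integration may be exchanged. Apply (3.1) with $z=0$ on the left and with $z=\lambda_i(w)$ on the right. The capacity terms cancel. ∎

Now let $\omega_0=\rho_0^{-2}$ and $\omega_j=\rho_j^{-2}-\rho_{j-1}^{-2}$ for $0<j<d$. Put $y_j=r_j/\rho_j^2$ and $y_{-1}=0$. By (2.2), $y_i^*y_j=\omega_0+\dots+\omega_{\min(i,j)}$. Hence the vectors

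$$q_j=(y_j-y_{j-1})/\sqrt{\omega_j},\qquad j=0,\dots,d-1,$$

are orthonormal, and $q_0,\dots,q_j$ span $\mathcal K_{j+1}$. The numbers $h_{i,j}=q_i^*Aq_j$ vanish for $i>j+1$. Since $y_{j+1}$ is orthogonal to $Aq_j$, we have

$$\sum_{i=0}^{j+1}\sqrt{\omega_i}\,h_{i,j}=0,\qquad j=0,\dots,d-2.\tag{3.3}$$

LEMMA 3.2. *Let $d\ge2$ and $\mu=\mu_1$. There are numbers $\beta_0>\beta_1>\dots>\beta_{d-1}>\beta_d=0$ such that*

$$\sum_{j=0}^{d-1}\omega_j\left[\mu(\beta_j^2+\beta_{j+1}^2)-2\beta_j\beta_{j+1}\right]=0.\tag{3.4}$$

*Proof.* The inverse of the Gram matrix of the $y_j$ is tridiagonal. With the convention $1/\omega_d=0$, its diagonal entries are $1/\omega_j+1/\omega_{j+1}$ and its $(j,j+1)$ entries are $-1/\omega_{j+1}$. It is a positive diagonal scaling of $T$, so scaling it to unit diagonal gives $I-J$. The Perron vector of $J$ therefore provides positive numbers $\xi_0,\dots,\xi_{d-1}$ such that, with $\xi_{-1}=0$,

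$$\frac{\xi_{j+1}-\mu\xi_j}{\omega_{j+1}}=\frac{\mu\xi_j-\xi_{j-1}}{\omega_j},\qquad j=0,\dots,d-1,$$

the left-hand side being zero for $j=d-1$. Define $\beta_j=(\xi_j-\mu\xi_{j-1})/\omega_j$ for $j<d$, and $\beta_d=0$. Then $\beta_{j+1}=(\mu\xi_j-\xi_{j-1})/\omega_j$ for $0\le j<d$. It follows that

$$\omega_j(\beta_j-\beta_{j+1})=(1-\mu)(\xi_j+\xi_{j-1})>0,$$

and that

$$\omega_j(\mu\beta_j-\beta_{j+1})=(1-\mu^2)\xi_{j-1},\qquad \omega_j(\beta_j-\mu\beta_{j+1})=(1-\mu^2)\xi_j .$$

The $j$th term of (3.4) is thus $(1-\mu^2)(\beta_j\xi_{j-1}-\beta_{j+1}\xi_j)$, and the sum telescopes to zero. ∎

### 3.2. The bound.

THEOREM 3.3. *If $W(A)$ is contained in a compact convex set $\Omega$ with $0\notin\Omega$, then $\tau_1\le\gamma(\Omega)$ for every right-hand side $b$.*

*Proof.* We may assume $d\ge2$. Then $A$ is not a multiple of the identity, and $\Omega$ is not a point. Write $\tau=\tau_1$ and, with the $\beta_j$ of Lemma 3.2, let

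$$a_j=\sqrt{\omega_j}\,\frac{\beta_{j+1}-\tau\beta_j}{1-\tau^2},\qquad a_j'=\sqrt{\omega_j}\,\frac{\beta_j-\tau\beta_{j+1}}{1-\tau^2},$$

$$\phi_j(w)=a_j+a_j'w,\qquad \phi_j^\#(w)=a_j'+a_jw .$$

These definitions give

$$\phi_j(\tau)=\sqrt{\omega_j}\,\beta_{j+1},\qquad \phi_j^\#(\tau)=\sqrt{\omega_j}\,\beta_j .\tag{3.5}$$

We have $a_j'\pm a_j=\sqrt{\omega_j}(\beta_j\pm\beta_{j+1})/(1\pm\tau)>0$, so $|a_j|<a_j'$. Hence $\theta_j=\phi_j/\phi_j^\#$ is analytic on the closed disk and has modulus one on the circle. Also $\theta_j(\tau)=\beta_{j+1}/\beta_j$.

For $|w|=1$ consider the vector

$$f(w)=\sum_{j=0}^{d-1}f_j(w)q_j,\qquad f_j=\theta_0\cdots\theta_{j-1}\phi_j .$$

The product $a_ja_j'$ is the $j$th term of (3.4) multiplied by $-(1+\tau^2)/(2(1-\tau^2)^2)$. Therefore $\sum_ja_ja_j'=0$, and

$$\|f(w)\|^2=\sum_j|\phi_j(w)|^2=\sum_j(a_j^2+a_j'^2)$$

is a positive constant. Scaling the $\beta_j$, we may take it equal to $1$. Then

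$$z(w)=f(w)^*Af(w)\in W(A),\qquad |w|=1.$$

On the circle we have $w\overline{\phi_i}=\phi_i^\#$ and $\overline{\theta_i}=1/\theta_i$. For $i\le j+1$, the function $w\overline{f_i}f_j$ thus agrees on the circle with

$$\chi_{i,j}=\phi_i^\#\,\theta_i\cdots\theta_{j-1}\,\phi_j\quad(i\le j),\qquad \chi_{j+1,j}=\phi_{j+1}^\#\phi_j^\#,$$

where an empty product equals $1$. These functions are analytic on the closed disk. By (3.5), in both cases

$$\chi_{i,j}(\tau)=\sqrt{\omega_i}\sqrt{\omega_j}\,\beta_j\beta_{j+1}.$$

Since $h_{i,j}=0$ for $i>j+1$, the analytic function

$$F(w)=\sum_{j=0}^{d-1}\ \sum_{i=0}^{\min(j+1,d-1)}h_{i,j}\chi_{i,j}(w)$$

equals $wz(w)$ on the circle. At $w=\tau$ the inner sum vanishes for $j\le d-2$ by (3.3), and for $j=d-1$ because $\beta_d=0$. Hence $F(\tau)=0$.

For $\zeta\neq0$, apply (3.2) to $F(w)-\zeta w$ at the point $\tau$. We obtain

$$\log|\zeta|+\log\tau\le\int\log|z(w)-\zeta|\,dm_\tau(w).$$

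As $z(w)\in\Omega$, Lemma 3.1 with $N=1$ gives $\tau\le\gamma(\Omega)$. ∎

## 4. The inverse of $A$ and the outlying eigenvalues of $B$.

With the inverse of $A$ we can handle several eigenvalues of $B$ at once. The next result needs no hypothesis other than (2.1).

PROPOSITION 4.1. *Let $1\le N\le\lfloor d/2\rfloor$. There is a continuous family of $n\times N$ matrices $Q(w)$, $|w|=1$, with orthonormal columns, such that $C(w)=Q(w)^*A^{-1}Q(w)$ satisfies*

$$N\log|\zeta|+\sum_{i=1}^N\log\tau_i\le\int\log|\det(C(w)-\zeta I)|\,dm(w)\qquad\text{for all }\zeta\ne0.$$

*Proof.* Let $U=RT\Delta^{-1/2}$, so that $U^*U=I-J$. Write $AR=RH$. Then $R^*AR=T^{-1}H$ and $A^{-1}R=RH^{-1}$. Hence

$$U^*A^{-1}U=\Delta^{-1/2}H^{-1}T\Delta^{-1/2}=\Delta^{-1/2}(R^*AR)^{-1}\Delta^{-1/2},$$

which is upper triangular by Lemma 2.1.

Let the columns of $Z$ be real orthonormal eigenvectors of $J$ for $\mu_1,\dots,\mu_N$. Let $J_+$ be the strictly upper triangular part of $J$, and put $M=Z^TJ_+Z$. Then $M+M^T=\operatorname{diag}(\mu_1,\dots,\mu_N)$. For $|w|=1$ define

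$$E(w)=U\operatorname{diag}(1,w,\dots,w^{d-1})Z .$$

This matrix has full column rank, and its Gram matrix is

$$G(w)=E(w)^*E(w)=I-wM-\bar wM^T.$$

Because $U^*A^{-1}U$ is upper triangular, $E(w)^*A^{-1}E(w)$ agrees on the circle with a matrix polynomial $P(w)$. We take $Q(w)=E(w)G(w)^{-1/2}$. The polynomial

$$F(w)=\det\left(wP(w)-\zeta(wI-w^2M-M^T)\right)$$

then satisfies $F(0)=\zeta^N\det M$ and

$$|F(w)|=\det G(w)\,|\det(C(w)-\zeta I)|,\qquad |w|=1.$$

It remains to estimate $\det M$ and $\det G(w)$. With $\Lambda=\operatorname{diag}(\mu_i/2)$, we have $M=\Lambda^{1/2}(I+S)\Lambda^{1/2}$ for a real skew-symmetric $S$. Since $\det(I+S)\ge1$, we get $\det M\ge\prod_i(\mu_i/2)$. Next, Hadamard's inequality gives

$$\det G(w)\le\prod_{i=1}^N(1-\mu_i\operatorname{Re}w)=\prod_{i=1}^N\frac{|1-\tau_iw|^2}{1+\tau_i^2},$$

and so $\int\log\det G\,dm\le-\sum_i\log(1+\tau_i^2)$. The result follows from (3.2) with $t=0$ and the identity $(1+\tau_i^2)\mu_i/2=\tau_i$. ∎

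We denote singular values, in decreasing order, by $\sigma_i(\cdot)$. The use of a perturbation determinant in the next proof is standard; see [17].

THEOREM 4.2. *Assume that GMRES does not stagnate for $(A,b)$. Let $\Omega$ be a compact convex set with $0\notin\Omega$, and let $\gamma=\gamma(\Omega)$.*

*(i) If $W(A^{-1})\subset\Omega$, then $\tau_1\le\gamma$.*

*(ii) If $A^{-1}=X+Y$ and $\Omega$ contains all points within distance $\delta>0$ of $W(X)$, then*

$$\prod_{i=1}^N\tau_i\le\gamma^N\prod_{i=1}^N\left(1+\frac{\sigma_i(Y)}{\delta}\right),\qquad N=1,\dots,\lfloor d/2\rfloor.\tag{4.1}$$

*Proof.* The case $d=1$ is trivial, and otherwise $\Omega$ is not a point. In (i), the scalar $C(w)$ given by Proposition 4.1 for $N=1$ lies in $\Omega$, and Lemma 3.1 applies.

For (ii), fix $w$ and write $C=C_X+C_Y$, where $C_X=Q^*XQ$ and $C_Y=Q^*YQ$. Every $\zeta\in\partial\Omega$ is at distance at least $\delta$ from $W(C_X)\subset W(X)$. Hence $\|(C_X-\zeta I)^{-1}\|\le1/\delta$. We use the inequality $|\det(I+K)|\le\prod_i(1+\sigma_i(K))$, valid for any square matrix $K$ [10, Section 3.3], and $\sigma_i(C_Y)\le\sigma_i(Y)$. They give

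$$|\det(C-\zeta I)|\le|\det(C_X-\zeta I)|\prod_{i=1}^N\left(1+\frac{\sigma_i(Y)}\delta\right).$$

Take logarithms and integrate with respect to $\nu$. The eigenvalues of $C_X$ lie in $\Omega$, so (3.1) yields

$$\sum_{i=1}^Ng(\lambda_i(w))\le\sum_{i=1}^N\log\left(1+\frac{\sigma_i(Y)}\delta\right).$$

Proposition 4.1 and Lemma 3.1 now give (4.1). ∎

Singular values of a perturbation have been used before to bound GMRES residual norms [16, 3]. Inequality (4.1) shows that they also control the spectrum of the equivalent Hermitian problem. For $\gamma<\tau<1$, let $s=2\tau/(1+\tau^2)$. Taking for $N$ the number of indices with $\tau_i>\tau$, we find that $B$ has at most

$$\frac{2}{\log(\tau/\gamma)}\sum_{i=1}^n\log\left(1+\frac{\sigma_i(Y)}\delta\right)\tag{4.2}$$

eigenvalues outside the interval $[1-s,1+s]$, whose convergence factor is $\tau$. This count is independent of $b$, and it is valid even if $0\in W(A)$. It does not say how close to zero the outlying eigenvalues may be.

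We can now state (1.1) in full, together with its meaning for the optimal Q-OR basis. Earlier bounds for this basis are expressed through the ratios of consecutive residual norms; see [12] and [15, Theorem 4.5].

COROLLARY 4.3. *Let $0\notin W(A)$ and $\gamma=\min\{\gamma(W(A)),\gamma(W(A^{-1}))\}$. For every $b\neq0$, the GMRES residual vectors for $(A,b)$ are the MINRES residual vectors for $(B,b)$, and $\kappa(B)\le((1+\gamma)/(1-\gamma))^2$. The scaled residual basis $R\Delta^{1/2}$ has condition number at most $(1+\gamma)/(1-\gamma)$.*

*Proof.* Since $(Av)^*A^{-1}(Av)=\overline{v^*Av}$, we also have $0\notin W(A^{-1})$. Theorems 3.3 and 4.2(i) give $\tau_1\le\gamma$, and Proposition 2.2 applies. The Gram matrix of $R\Delta^{1/2}$ is $(I-J)^{-1}$, whose condition number is $\kappa(B)$. ∎

## 5. The possible convergence curves.

We first prescribe only the convergence factor of the field of values. The order of the matrices is left free.

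THEOREM 5.1. *Let $0<\gamma<1$, and let a curve (2.1) be given. The following statements are equivalent.*

*(i) It is the GMRES curve of a pair $(A,b)$ with $0\notin W(A)$ and $\gamma(W(A))\le\gamma$.*

*(ii) It is the GMRES curve of a pair $(A,b)$ with $0\notin W(A)$ and $\gamma(W(A^{-1}))\le\gamma$.*

*(iii) It is the MINRES curve of a pair $(A,b)$ with $A$ Hermitian positive definite and $\kappa(A)\le((1+\gamma)/(1-\gamma))^2$.*

*(iv) The tridiagonal matrix $J$ defined by (2.3) satisfies $\|J\|\le2\gamma/(1+\gamma^2)$.*

*In particular, $B$ has the smallest condition number among all Hermitian positive definite matrices that generate the curve.*

*Proof.* By Theorems 3.3 and 4.2(i), each of (i) and (ii) implies (iv).

Assume (iv). The matrix with entries $\rho_{\max(i,j)}^2$ is positive definite, so it equals $R^*R$ for some $R$ of order $d$. Proposition 2.2 then gives (iii).

Under (iii), $W(A)$ and $W(A^{-1})$ are positive intervals with convergence factor at most $\gamma$. This gives (i) and (ii).

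The last assertion follows from the implication (iii) ⇒ (iv) and the formula for $\kappa(B)$. ∎

For a fixed convex set, Theorem 5.1 gives a necessary condition. The following sufficient condition is an analogue, for the field of values, of the theorem of [8] for eigenvalues.

THEOREM 5.2. *Let $\Omega$ be a compact convex set with more than one point and $0\notin\Omega$, and let $\gamma=\gamma(\Omega)$. Every curve with $\rho_k\le\gamma\rho_{k-1}$, $k=1,\dots,d-1$, is the GMRES curve of a pair $(A,b)$ with $A$ of order $d$ and $W(A)\subset\Omega$.*

*Proof.* Let $\psi$ map the unit disk conformally onto the complement of $\Omega$ in the Riemann sphere, with $\psi(0)=\infty$ and $\psi(\gamma)=0$. The function $w\psi(w)$ is bounded and analytic, and the boundary values of $\psi$ lie in $\Omega$. We work in $L^2(m_\gamma)$, and we use that $\int F\,dm_\gamma=F(\gamma)$ for every bounded analytic $F$.

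For $1\le k<d$, choose a finite Blaschke product $\theta_k$ with $\theta_k(0)=0$ and $\theta_k(\gamma)=\rho_k/\rho_{k-1}$. If this ratio equals $\gamma$, take $\theta_k(w)=w$. Otherwise, multiply $w$ by an automorphism of the disk sending $\gamma$ to $\rho_k/(\gamma\rho_{k-1})$. Define the functions

$$r_k=\rho_k\,\overline{\theta_1\cdots\theta_k},\qquad k=0,\dots,d-1.$$

For $i\ge j$ we have

$$\int\overline{r_i}\,r_j\,dm_\gamma=\rho_i\rho_j\,(\theta_{j+1}\cdots\theta_i)(\gamma)=\rho_i^2,$$

which is (2.2). For $i>j$, the function $\psi\theta_{j+1}\cdots\theta_i$ is bounded and analytic, and it vanishes at $\gamma$. Hence $\int\overline{r_i}\,\psi r_j\,dm_\gamma=0$.

Let $A$ be the compression of multiplication by $\psi$ to the span of the $r_k$, identified isometrically with $\mathbb C^d$. Each Rayleigh quotient of $A$ is an average of boundary values of $\psi$. So $W(A)\subset\Omega$, and $A$ is nonsingular. Lemma 2.1, with $b=r_0$, completes the proof. ∎

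If $\Omega=W(A_0)$ for a given matrix $A_0$, replacing $(A,b)$ by $(A\oplus A_0,b\oplus0)$ makes the field of values exactly $\Omega$ without changing the curve.

COROLLARY 5.3. *Let $\Omega$ and $\gamma$ be as in Theorem 5.2.*

*(i) The supremum of $\kappa(B)$ over all pairs $(A,b)$ with $W(A)\subset\Omega$ equals $((1+\gamma)/(1-\gamma))^2$.*

*(ii) Let $\Omega'$ be another such set with $\gamma(\Omega')=\gamma$. For every curve $(\rho_k)$ obtained with $W(A)\subset\Omega$, there is a curve $(\rho_k')$ obtained with $W(A')\subset\Omega'$ such that $\rho_k'\le\rho_k\le2\rho_k'$ for all $k$.*

*Proof.* For (i), apply Theorem 5.2 to $\rho_k=\gamma^k$, $k<d$, with $d\geq4$. By (2.3), the principal submatrix of $J$ with indices $1,\dots,d-2$ has all its off-diagonal entries equal to $\gamma/(1+\gamma^2)$. Thus

$$\mu_1\ge\frac{2\gamma}{1+\gamma^2}\cos\frac{\pi}{d-1}.$$

Let $d\to\infty$, and use Theorem 3.3 for the upper bound.

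For (ii), Theorem 3.3 and the classical Chebyshev estimate, applied to $B$ and the vector $r_j$, give

$$\rho_{j+k}\le\frac{2\gamma^k}{1+\gamma^{2k}}\,\rho_j .\tag{5.1}$$

Put $\rho_k'=\min_{j\le k}\gamma^{k-j}\rho_j$. Then $\rho'_k\le\rho_k\le2\rho'_k$ and $\rho_k'\le\gamma\rho_{k-1}'$, so Theorem 5.2 applies to $\Omega'$. ∎

## 6. Examples.

**Example 1.** Let $0<\gamma<1$ and

$$A=\begin{bmatrix}1&0\\2\gamma&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\-\gamma\end{bmatrix}.$$

The field of values is the disk with center $1$ and radius $\gamma$, whose convergence factor is $\gamma$. We find $\mu_1=\rho_1/\rho_0=2\gamma/(1+\gamma^2)$. Thus equality holds in Theorem 3.3 for a defective matrix of order two.

**Example 2.** Let $A=I+S$, where $S$ is skew-Hermitian and $\|S\|\le a$. The segment $[1-\mathrm ia,1+\mathrm ia]$ has convergence factor $a/(1+\sqrt{1+a^2})$. Hence $\kappa(B)\le(a+\sqrt{1+a^2})^2$.

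**Example 3.** Let $A=A_0+L$ be nonsingular, with $0\notin W(A_0)$ and $L$ of rank $\ell$, and assume that GMRES does not stagnate. Take $X=A_0^{-1}$ and $Y=-A_0^{-1}LA^{-1}$, and choose $\delta$ and $\Omega$ as in Theorem 4.2(ii). By (4.2), at most

$$2\ell\,\frac{\log(1+\|Y\|/\delta)}{\log(\tau/\gamma)}$$

eigenvalues of $B$ lie outside $[1-s,1+s]$. The size of the perturbation enters only through a logarithm.

**Example 4.** Theorem 5.1 excludes curves that satisfy all the inequalities (5.1). Let $\gamma=e^{-u}$, $d=3$, and $\rho_k=1/\cosh(ku)$ for $k=0,1,2$. Then (5.1) holds because $\cosh(ju)\cosh(ku)\le\cosh((j+k)u)$. On the other hand, (2.3) gives

$$1-\mu_1^2=\frac{(1-\rho_1^2)(1-\rho_2^2/\rho_1^2)}{1-\rho_2^2}<1-\rho_1^2 .$$

Therefore $\|J\|>\rho_1=2\gamma/(1+\gamma^2)$. No matrix whose field of values has convergence factor at most $\gamma$ generates this curve.

## 7. Conclusion.

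When the field of values excludes the origin, GMRES generates the residual vectors of MINRES for a positive definite matrix whose spectral interval has a convergence factor no larger than those of $W(A)$ and $W(A^{-1})$. The curves compatible with a given factor are characterized by the norm of a tridiagonal matrix built from the residual norms. Since $B$ is constructed from the residuals themselves, it is a tool for analysis and does not provide a short recurrence algorithm.

Some questions are left open. For a fixed convex set other than an interval on a ray from the origin, we have described the possible curves only up to a factor of two. We have also not obtained a version of (4.1) based on a splitting of $A$ instead of $A^{-1}$, nor studied the effect of rounding errors.
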